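# A DIRECT PROOF OF THE QUADRATIC ORDER CONDITIONS FOR AN EXTENDED WEAK MINIMUM IN PROBLEMS WITH INTERMEDIATE AND MIXED EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof of the necessary and sufficient quadratic order conditions of Dmitruk and Kaganovich, including the lower bound for the violation function. As in their theorem, the data are twice smooth, the mixed equality constraints have full rank in the control, and the reference control is continuous between the intermediate points. No normality is assumed. Necessity comes from minimizing one penalty function on a finite-dimensional ball. A single correction lemma then handles both the passage to square integrable variations and sufficiency.

**1. Introduction.** Fix a natural number $\nu$. By a *process* we mean a set of moments $t_0<\dots<t_\nu$ together with an absolutely continuous function $x(t)\in\mathbb R^n$ and a bounded measurable function $u(t)\in\mathbb R^r$ on $\Delta=[t_0,t_\nu]$. Put $\Delta_k=[t_{k-1},t_k]$ and

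$$p=\big((t_0,x(t_0)),\dots,(t_\nu,x(t_\nu))\big).$$

We study the following problem, in which the moments $t_k$ may vary:

$$
\text{Problem A:}\qquad
\begin{cases}
\dot x=f(t,x,u),\qquad g(t,x,u)=0,\\
\eta(p)=0,\qquad \varphi_i(p)\le 0,\quad i=1,\dots,h,\\
J=\varphi_0(p)\to\min .
\end{cases}
$$

Here $g\in\mathbb R^d$ and $\eta\in\mathbb R^q$. The assumptions are those of [8]:

A1) $f$ and $g$ are of class $C^2$ on an open set $Q$;

A2) $\varphi_i$ and $\eta$ are twice differentiable on an open set $\mathcal P$;

A3) $\operatorname{rank}g_u=d$ wherever $g=0$.

A process is *admissible* if it stays in these domains and satisfies the constraints. We fix an admissible process $w^0$ and mark its data by the superscript $0$. Its control is piecewise continuous in the following sense: on each closed interval $\Delta_k^0$ the pair $(x^0,u^0)$ has a continuous version whose graph lies in $Q$. Let $(\tilde x_k,\tilde u_k)$ be this version, continued by constants to the whole line.

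**Definition 1.1.** A process is *$\varepsilon$-close* to $w^0$ if $|t_k-t_k^0|<\varepsilon$ for all $k$, and both $x-\tilde x_k$ and $u-\tilde u_k$ have $L_\infty$-norm less than $\varepsilon$ on each $\Delta_k$.

**Definition 1.2.** The process $w^0$ provides an *extended weak minimum* if, for some $\varepsilon>0$, all $\varepsilon$-close admissible processes have $J\ge\varphi_0(p^0)$. The minimum is *strict* if equality holds only for $w^0$.

**Definition 1.3.** With $a^+=\max\{a,0\}$, the *violation function* of a process, admissible or not, is

$$\sigma=\int_\Delta\big(|\dot x-f|+|g|\big)\,dt+|\eta(p)|+\sum_{i=1}^h\varphi_i(p)^++\big(\varphi_0(p)-\varphi_0(p^0)\big)^+ .$$

Our purpose is a simpler proof of Theorem 5.1 of Dmitruk and Kaganovich [8], which appears below under the same number. We use no result of optimization or control theory. Apart from calculus and linear differential equations, the only tool is the implicit function theorem in Banach spaces. Earlier proofs, and the ideas borrowed from other work, are discussed in Remarks 1 and 2.

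**2. Second order conditions in a finite-dimensional problem.** Single out a set $I$ of coordinates of $\mathbb R^M$, one of which has index $0$. Let $N$ be the cone of vectors whose coordinates in $I$ are nonpositive and whose other coordinates vanish. Put

$$\Sigma=\{\mu:\ |\mu|=1,\ \ \mu_i\ge0\ \text{ for } i\in I\}.$$

Multipliers are row vectors, and finite-dimensional norms are Euclidean. For $\xi\in\mathbb R^M$, let $\xi^+$ be obtained by replacing $\xi_i$ with $\xi_i^+$ for $i\in I$. Then

$$|\xi^+|=\operatorname{dist}(\xi,N),\qquad \mu\xi\le|\xi^+|\quad\text{for }\mu\in\Sigma. \tag{1}$$

Outside $N$ the function $|\xi^+|$ is continuously differentiable. Its gradient $\mu=\xi^+/|\xi^+|$ lies in $\Sigma$ and satisfies $\mu\xi=|\xi^+|$.

**Lemma 2.1.** *Let $V$ be a finite-dimensional Euclidean space. Let $P$ be a $C^1$ mapping from a neighborhood of $0\in V$ to $\mathbb R^M$, twice differentiable at $0$, with $P(0)=0$. Suppose that $P(e)\in N$ implies $P_0(e)\ge0$ for small $e$. Then for each $\bar e$ with $P'(0)\bar e\in N$ there is $\mu\in\Sigma$ such that*

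$$\mu P'(0)=0,\qquad \mu P''(0)(\bar e,\bar e)\ge0 .$$

*Proof.* Let $\kappa$ be the unit vector of the coordinate $0$. By hypothesis, $P(e)+s^3\kappa\notin N$ for all $s>0$ and all $e$ in a small fixed closed ball about $0$. For small $s>0$, let $e_s=s\bar e+\zeta_s$ minimize on this ball the function

$$\Phi_s(e)=\big|(P(e)+s^3\kappa)^+\big|+\frac1s\,|e-s\bar e|^2 .$$

Since $P'(0)\bar e\in N$, we have $\Phi_s(s\bar e)=O(s^2)$. Hence $\zeta_s=O(s^{3/2})$, and $e_s$ is an interior point. Let $\mu_s\in\Sigma$ be the gradient of $|\xi^+|$ at $\xi=P(e_s)+s^3\kappa$. Then $\mu_sP(e_s)\ge-s^3$, and the equation $\Phi_s'(e_s)=0$ reads

$$\mu_sP'(e_s)=-\frac2s\,\zeta_s^{\top}. \tag{2}$$

Take a sequence $s\to0$ along which $\mu_s\to\mu\in\Sigma$. The right side of (2) tends to zero, so $\mu P'(0)=0$.

On the segment $[s\bar e,e_s]$ we have $P'=P'(0)+O(s)$. Therefore

$$-s^3\le\mu_sP(e_s)=\mu_sP(s\bar e)+\mu_sP'(e_s)\zeta_s+O(s^{5/2}).$$

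Here $\mu_sP'(e_s)\zeta_s\le0$ by (2), and $\mu_sP'(0)\bar e\le0$ by (1). Expanding $P(s\bar e)$, we get

$$-s^3\le\tfrac12s^2\,\mu_sP''(0)(\bar e,\bar e)+o(s^2).$$

It remains to divide by $s^2$ and pass to the limit. ∎

**3. Change of time and first order conditions in problem A.** Write $y=(t,x)$ and $F=(1,f)$. Let $W$ be the space of triples $w=(y,u,z)$ of functions of $\tau\in\Delta^0$, where $y$ is absolutely continuous, $u\in L_\infty$, and $z$ equals a constant $z_k$ on each $\Delta_k^0$. Let $W_2$ be the same space with $u\in L_2$. We use the norms

$$\|w\|=\|y\|_C+\|u\|_2+|z|,\qquad \|w\|_\infty=\|y\|_C+\|u\|_\infty+|z| .$$

Given a process, let $T$ map each $\Delta^0_k$ affinely onto $\Delta_k$, with $T(t_k^0)=t_k$. We identify the process with the triple

$$w=\big((T,\,x\circ T),\ u\circ T,\ \dot T\big)\in W .$$

Thus $w^0=((\tau,x^0),u^0,1)$, and $p=(y(t_0^0),\dots,y(t_\nu^0))$ depends linearly on $w$. Put $\delta w=w-w^0$. For a sequence of processes,

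$$w_j\text{ is }\varepsilon_j\text{-close to }w^0\text{ with some }\varepsilon_j\to0\iff\|\delta w_j\|_\infty\to0. \tag{3}$$

Indeed, either condition implies that $\rho=\max|T(\tau)-\tau|$ tends to zero, and then $z\to1$. Let $\omega$ be a common modulus of continuity of all $\tilde x_k,\tilde u_k$. For $\tau\in\Delta_k^0$, the numbers $|u(T(\tau))-u^0(\tau)|$ and $|u(T(\tau))-\tilde u_k(T(\tau))|$ differ by at most $\omega(\rho)$. The same holds for $x$, which proves (3).

Let $I$ consist of $0$ and the indices $i\ge1$ with $\varphi_i(p^0)=0$. For $w$ uniformly close to $w^0$, define

$$G(w)=\big(\dot y-zF(y,u),\ z\,g(y,u)\big),\qquad \pi(p)=\big((\varphi_i(p)-\varphi_i(p^0))_{i\in I},\ \eta(p)\big)\in\mathbb R^M .$$

If $G(w)=0$, the first component of $y$ has derivative $z>0$. So $w$ is a process satisfying $\dot x=f$ and $g=0$, and it is admissible if also $\pi(p)\in N$. For any process near $w^0$, the substitution $t=T(\tau)$ gives

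$$\|G(w)\|_1+|\pi(p)^+|\le\sigma(w). \tag{4}$$

From now on, $F$, $g$ and their derivatives written without arguments are taken along $w^0$, and integrals without limits are over $\Delta^0$. For $\bar w=(\bar y,\bar u,\bar z)\in W_2$ put

$$G'\bar w=\big(\dot{\bar y}-F_y\bar y-F_u\bar u-F\bar z,\ \ g_y\bar y+g_u\bar u\big),\qquad B\bar w=\pi'(p^0)\bar p,$$

and let $E=\{\bar w\in W:\ G'\bar w=0\}$.

By A3, the matrix $g_u^\dagger=g_u^\top(g_ug_u^\top)^{-1}$ is bounded on $\Delta^0$. For $v=(v_1,v_2)\in L_1\times L_2$, define $Rv=(\bar y,\bar u,0)$ by the linear Cauchy problem

$$\dot{\bar y}=F_y\bar y+F_u\bar u+v_1,\qquad \bar u=g_u^\dagger(v_2-g_y\bar y),\qquad \bar y(t_0^0)=0 .$$

Then, using Gronwall's inequality,

$$G'Rv=v,\qquad \|Rv\|\le\mathrm{const}\,(\|v_1\|_1+\|v_2\|_2). \tag{5}$$

If $v_2$ is bounded, so is $\bar u$. Consequently,

$$\bar w-RG'\bar w\in E\quad\text{for all }\bar w\in W. \tag{6}$$

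We now recall the multipliers of [8, Theorem 3.3]. Consider collections $\lambda=(\alpha,\beta,\psi,m)$, where $\alpha=(\alpha_0,\dots,\alpha_h)\ge0$, $\alpha_i=0$ for $i\notin I$, and $|(\alpha,\beta)|=1$. The function $m$ is in $L_\infty$, and $\psi=(\psi_t,\psi_x)$ is Lipschitz inside each $\Delta_k^0$. Set

$$H=\psi F,\qquad \overline H=H-mg,\qquad l=\alpha\varphi+\beta\eta,$$

and let $l_k$ be the derivative of $l$ at $p^0$ with respect to the block $(t_k,x(t_k))$. The set $\Lambda$ consists of the collections satisfying

a) $-\dot\psi=\overline H_y$ a.e.;

b) $\psi(t_\nu^0)=-l_\nu$, and $\psi(t_k^0+0)-\psi(t_k^0-0)=l_k$ for $0<k<\nu$;

c) $\psi(t_0^0)=l_0$;

d) $\overline H_u=0$ a.e.;

e) $\int_{\Delta_k^0}H\,d\tau=0$ for $k=1,\dots,\nu$.

Dropping the inactive indices, we identify $(\alpha,\beta)$ with a vector $\mu\in\Sigma$. Define the Lagrange function and its first variation at $w^0$:

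$$L[\lambda](w)=\mu\pi(p)+\int(\psi,m)\,G(w)\,d\tau=\mu\pi(p)+\int\big(\psi\dot y-z\overline H(y,u)\big)\,d\tau,$$

$$L'\bar w=\mu B\bar w+\int(\psi,m)\,G'\bar w\,d\tau .$$

**Lemma 3.1.** *A vector $\mu\in\Sigma$ extends to some $\lambda\in\Lambda$ if and only if $\mu B=0$ on $E$. In that case $L'=0$ on $W$, and $(\psi,m)$ is given by a fixed linear function of $\mu$. In particular, $\Lambda$ is a finite-dimensional compact set, possibly empty.*

*Proof.* Condition d) forces $m=\psi F_ug_u^\dagger$. With this $m$, conditions a) and b) form a backward linear Cauchy problem with prescribed jumps. It determines $(\psi,m)$ linearly from any $\mu$. For this pair, integration by parts on each $\Delta_k^0$ gives

$$L'\bar w=\big(l_0-\psi(t_0^0)\big)\bar y(t_0^0)-\int\overline H_u\bar u\,d\tau-\int\bar zH\,d\tau. \tag{7}$$

So c), d) and e) together say that $L'=0$ on $W$.

By the choice of $m$ we have $\overline H_ug_u^\dagger=0$, so (7) vanishes on the range of $R$. By (6), $L'=0$ on $W$ if and only if $L'=0$ on $E$. Finally, $L'=\mu B$ on $E$. ∎

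**4. Critical variations and the second variation.** The cone of critical variations is

$$\mathcal K=\{\bar w\in W_2:\ G'\bar w=0,\ \ B\bar w\in N\}.$$

For $\lambda\in\Lambda$ and $\bar w\in W_2$, put

$$\Omega[\lambda](\bar w)=l''(p^0)(\bar p,\bar p)-\int\Big(\overline H_{yy}(\bar y,\bar y)+2\overline H_{yu}(\bar y,\bar u)+\overline H_{uu}(\bar u,\bar u)+2\bar z\,\overline H_y\bar y\Big)d\tau,$$

$$\Omega[\Lambda](\bar w)=\max_{\lambda\in\Lambda}\Omega[\lambda](\bar w),\qquad \gamma(\bar w)=|\bar z|^2+|\bar y(t_0^0)|^2+\int|\bar u|^2d\tau .$$

With $\bar y=(\bar t,\bar x)$, these are the cone, the form and the order of [8, Section 5].

Clearly $\gamma(\bar w)\le\|\bar w\|^2$. On $\mathcal K$, Gronwall's inequality gives the converse bound $\|\bar w\|^2\le\mathrm{const}\cdot\gamma(\bar w)$. By Lemma 3.1, the coefficients of $\Omega[\lambda]$ are bounded uniformly in $\lambda$. Hence $\Omega[\Lambda]$ is Lipschitz continuous on $\|\cdot\|$-bounded sets when $\Lambda\neq\emptyset$.

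For $\lambda\in\Lambda$ we have $L[\lambda](w^0)=0$, $L'=0$ and $\overline H_u=0$. Apply Taylor's formula to $\pi$ and, at each $\tau$, to $z\overline H(y,u)$. The second derivatives of $f$ and $g$ are uniformly continuous near the graph of $w^0$. So the remainder under the integral is $o(1)|\delta w(\tau)|^2$, uniformly in $\tau$ and $\lambda$. Thus, uniformly in $\lambda\in\Lambda$,

$$L[\lambda](w^0+\delta w)=\tfrac12\Omega[\lambda](\delta w)+o(\|\delta w\|^2)\qquad\text{as }\|\delta w\|_\infty\to0. \tag{8}$$

The next lemma turns almost critical variations into critical ones with bounded controls.

**Lemma 4.1.** *Let $\bar w_j\in W$ be a $\|\cdot\|$-bounded sequence such that $G'\bar w_j\to0$ in $L_1\times L_2$ and $(B\bar w_j)^+\to0$. Then, along a subsequence, there are $e_j\in\mathcal K\cap E$ with $\|e_j-\bar w_j\|\to0$.*

*Proof.* By (5) and (6), we may replace $\bar w_j$ with $\bar w_j-RG'\bar w_j$ and assume that $\bar w_j\in E$. The vectors $B\bar w_j$ are bounded and lie in the subspace $BE\subset\mathbb R^M$. Along a subsequence they converge to some $\xi\in BE\cap N$. Choose a linear mapping $S:BE\to E$ with $BS=\mathrm{id}$, and put

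$$e_j=\bar w_j+S(\xi-B\bar w_j).$$

Then $e_j\in E$ and $Be_j=\xi\in N$. The correction tends to zero because $BE$ is finite-dimensional. ∎

**5. Quadratic conditions for problem A.** We can now prove the main result.

**Theorem 5.1 (Dmitruk and Kaganovich [8]).** *Let A1–A3 hold, and let $w^0$ be an admissible process with a piecewise continuous control, as in Section 1.*

*a) If $w^0$ provides an extended weak minimum, then $\Lambda\ne\emptyset$ and $\Omega[\Lambda](\bar w)\ge0$ for all $\bar w\in\mathcal K$.*

*b) Suppose that $\Lambda\neq\emptyset$ and $\Omega[\Lambda]\ge c\gamma$ on $\mathcal K$ for some $c>0$. Then there are $\varepsilon,c'>0$ such that every $\varepsilon$-close process $w$, admissible or not, satisfies*

$$\sigma(w)\ge c'\|\delta w\|^2\ge c'\gamma(\delta w). \tag{9}$$

*In particular, $w^0$ provides a strict extended weak minimum.*

*Proof of a).* First let $\bar w\in\mathcal K\cap E$. Choose a finite-dimensional subspace $V\subset E$ such that $\bar w\in V$ and $BV=BE$.

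Let $X$ be the Banach space of triples in $W$ with Lipschitz $y$, normed by $\|w\|_\infty+\|\dot y\|_\infty$. It contains $w^0$ and $E$. By A1, the mapping $G:X\to L_\infty\times L_\infty$ is of class $C^2$ near $w^0$, with derivative $G'$ at $w^0$. The operator $R:L_\infty\times L_\infty\to X$ is bounded. Consider the equation

$$G(w^0+e+Rv)=0,\qquad e\in V,\quad v\in L_\infty\times L_\infty .$$

At the origin, the derivative of its left side is the identity with respect to $v$ and zero with respect to $e$. The implicit function theorem gives a $C^2$ solution $v(e)$ with $v(0)=0$ and $v'(0)=0$. We obtain a family of processes

$$w(e)=w^0+e+Rv(e)=w^0+e+O(|e|^2),\qquad G(w(e))=0 .$$

Let $P(e)$ be the value of $\pi(p)$ at $w(e)$. This mapping is $C^1$ and twice differentiable at $0$, with $P(0)=0$ and $P'(0)=B|_V$. If $e$ is small and $P(e)\in N$, then $w(e)$ is admissible, so $P_0(e)\ge0$ by (3) and minimality. Lemma 2.1 therefore gives $\mu\in\Sigma$ with

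$$\mu B=0\ \text{ on }V,\qquad \mu P''(0)(\bar w,\bar w)\ge0 .$$

Since $BV=BE$, Lemma 3.1 extends $\mu$ to some $\lambda\in\Lambda$. Since $G(w(e))=0$, formula (8) gives

$$\mu P(s\bar w)=L[\lambda](w(s\bar w))=\tfrac12s^2\,\Omega[\lambda](\bar w)+o(s^2).$$

Hence $\Omega[\lambda](\bar w)=\mu P''(0)(\bar w,\bar w)\ge0$. The case $\bar w=0$ shows that $\Lambda\ne\emptyset$.

Now let $\bar w\in\mathcal K$ be arbitrary. Obtain $\bar w_j\in W$ from it by setting $\bar u$ to zero where $|\bar u|>j$, keeping $\bar y$ and $\bar z$. Then $\|\bar w_j-\bar w\|\to0$, $G'\bar w_j\to0$ in $L_1\times L_2$, and $B\bar w_j=B\bar w\in N$. By Lemma 4.1, $\bar w$ is a limit of elements of $\mathcal K\cap E$. So $\Omega[\Lambda](\bar w)\ge0$ by continuity.

*Proof of b).* Suppose that (9) fails for all $\varepsilon$ and $c'$. By (3), there are processes $w_j$ with

$$\|\delta w_j\|_\infty\to0,\qquad s_j=\|\delta w_j\|>0,\qquad \sigma(w_j)=o(s_j^2).$$

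Put $\bar w_j=\delta w_j/s_j$. We check that Lemma 4.1 applies.

By (4), both components of $G(w_j)$ are $o(s_j^2)$ in $L_1$. The second component also tends to zero uniformly, so it is $o(s_j)$ in $L_2$, because $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$. Next, at almost every $\tau$,

$$G'\delta w_j=G(w_j)+O(|\delta w_j(\tau)|^2).$$

The $L_2$-norm of the last term is at most $\mathrm{const}\,\|\delta w_j\|_\infty s_j=o(s_j)$. Hence $G'\bar w_j\to0$ in $L_1\times L_2$. Similarly, $B\delta w_j=\pi(p_j)+O(s_j^2)$ and (4) give $(B\bar w_j)^+\to0$. Passing to a subsequence, we obtain $e_j\in\mathcal K$ with $\|e_j-\bar w_j\|\to0$. In particular, $\|e_j\|\to1$.

By (1), (4) and the boundedness of $\Lambda$,

$$L[\lambda](w_j)\le\mathrm{const}\cdot\sigma(w_j)=o(s_j^2)$$

uniformly in $\lambda$. So (8) gives $\Omega[\Lambda](\bar w_j)\le o(1)$, and by Lipschitz continuity

$$c\gamma(e_j)\le\Omega[\Lambda](e_j)\le o(1).$$

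Since $\|\cdot\|^2\le\mathrm{const}\cdot\gamma$ on $\mathcal K$, it follows that $\|e_j\|\to0$. This contradiction proves (9).

Finally, an $\varepsilon$-close admissible process with $J\le\varphi_0(p^0)$ has $\sigma=0$. By (9), it coincides with $w^0$. ∎

**Remark 1.** In [8], the state and control are replicated, one copy for each subinterval, by a device traced there to Denbow [6]. The fixed-time theorem of Milyutin and Osmolovskii [15] is then quoted, and its conditions are translated back. Kaganovich [12] treated the case without mixed constraints, and Bayen and Pfeiffer [2] use replication in a related problem. The fixed-time theorem belongs to the theory of Levitin, Milyutin and Osmolovskii [13], to which the violation function is also due.

The usual proof of necessity has four steps; a compact version, for another class of problems, is in [1, Section 3]. One treats degenerate equality constraints separately, corrects a parabolic variation by Lyusternik's theorem, applies the Dubovitskii–Milyutin separation theorem, and passes to $L_2$ by the density lemma [7]. For sufficiency, one usually returns to the critical cone by Hoffman's error bound, as in [16].

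Here Lemma 2.1, applied to the family $w(e)$, takes the place of the first three steps. Lemma 4.1 replaces both the density lemma and Hoffman's bound. The multiplier $m$ is given by a formula, so no functional on $L_\infty$ has to be analyzed. Nothing is replicated, so there are no junction multipliers to eliminate.

**Remark 2.** The devices used above have precedents. The statement of Lemma 2.1 is classical [4, 13]. Proving multiplier rules by penalization goes back to McShane [14], and shifting the cost level to keep a penalty positive is used by Clarke [5]. Ioffe [11] derives second order conditions from an unconstrained nonsmooth problem. Perturbed problems centered along a given direction occur in the directional conditions of Gfrerer [10] and of Benko and Mehlitz [3]. The change of time is a special case of that of Dubovitskii and Milyutin [9], and the argument by contradiction in b) is the customary one. The contribution of this note is their arrangement into a complete short proof.

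**Remark 3.** The form of the theorem can be varied in three ways.

a) Another normalization of $(\alpha,\beta)$ multiplies each $\lambda$ by a factor lying between two positive constants, so it affects only $c$.

b) Estimate (9) remains true if $\int|g|\,dt$ in $\sigma$ is replaced by $\operatorname{ess\,sup}|g|$, as in [8], since the latter dominates the former up to a constant.

c) In [8] it is noted that condition e) can be sharpened to $H=0$. The theorem also holds for the smaller compact set $\Lambda_0\subset\Lambda$ defined by $H=0$ a.e. For part b) this is immediate. For part a), let $z$ range over $L_\infty$ in the definitions of $W$, $E$ and $X$, with the norms $\|z\|_2$ and $\|z\|_\infty$. A solution of $G(w)=0$ near $w^0$ still defines a nearby process, through a bi-Lipschitz $T$. By (7), Lemma 3.1 now describes $\Lambda_0$, so the first step of the proof produces $\lambda\in\Lambda_0$. The passage to all of $\mathcal K$ is unchanged.

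**6. Example.** The penalty in Lemma 2.1 is centered at $s\bar e$ so that the multiplier can depend on the direction. The following example, of a well-known type, shows that this dependence is needed. Let $x,u\in\mathbb R^3$ and $\nu=2$, with the constraints

$$\dot x=u,\qquad u_3-u_1^2-u_2^2=0,\qquad t_k=k,\qquad x(t_0)=0,\qquad x_1(t_2)=x_2(t_2)=0 .$$

For $i=0,1,2$, define quadratic forms on the plane by

$$q_i(\rho\cos\vartheta,\rho\sin\vartheta)=\rho^2\Big(\cos\big(2\vartheta+\tfrac{2\pi i}{3}\big)-\tfrac12\Big),$$

and put $\varphi_i=x_3(t_2)+10\,q_i(x_1(t_1),x_2(t_1))$. Take $x^0=0$ and $u^0=0$.

After renormalization, $\Lambda$ is parametrized by $\alpha\ge0$ with $\sum\alpha_i=1$, and $\psi_t=0$, $\psi_x=(0,0,-1)$, $m=-1$. The cone $\mathcal K$ is given by

$$\bar t=\bar z=\bar u_3=0,\qquad \dot{\bar x}=\bar u,\qquad \bar x(0)=\bar x(2)=0 .$$

On it,

$$\tfrac12\Omega[\lambda](\bar w)=\int_0^2|\bar u|^2d\tau+10\sum_i\alpha_i\,q_i(\bar x_1(1),\bar x_2(1)).$$

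Since $\max_iq_i\ge0$, we have $\Omega[\Lambda]\ge2\gamma$ on $\mathcal K$. By Theorem 5.1, the zero process provides a strict extended weak minimum.

On the other hand, for fixed $\alpha$ the form $\sum\alpha_iq_i$ has mean value $-\frac12$ on the unit circle. So it is at most $-\frac12$ at some unit vector $a$. For $\bar u=(a,0)$ on $[0,1]$ and $\bar u=(-a,0)$ on $[1,2]$, we get $\frac12\Omega[\lambda](\bar w)\le2-5<0$. Thus no single form $\Omega[\lambda]$ is nonnegative on $\mathcal K$.

**REFERENCES**

[1] M. S. Aronna, J. F. Bonnans, A. V. Dmitruk and P. A. Lotito, *Quadratic order conditions for bang-singular extremals*, Numer. Algebra Control Optim., 2 (2012), 511–546; arXiv:1107.0161.

[2] T. Bayen and L. Pfeiffer, *Second-order analysis for the time crisis problem*, arXiv:1902.05290 (2019).

[3] M. Benko and P. Mehlitz, *On the directional asymptotic approach in optimization theory*, Math. Programming, 209 (2025).

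[4] A. Ben-Tal, *Second-order and related extremality conditions in nonlinear programming*, J. Optim. Theory Appl., 31 (1980), 143–165.

[5] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), 165–174.

[6] C. H. Denbow, "A Generalized Form of the Problem of Bolza," Dissertation, University of Chicago, 1937.

[7] A. V. Dmitruk, *Jacobi type conditions for singular extremals*, Control and Cybernetics, 37 (2008), 285–306.

[8] A. V. Dmitruk and A. M. Kaganovich, *Quadratic order conditions for an extended weak minimum in optimal control problems with intermediate and mixed constraints*, Discrete Contin. Dyn. Syst., 29 (2011), 523–545.

[9] A. Ya. Dubovitskii and A. A. Milyutin, *Extremum problems in the presence of restrictions*, USSR Comput. Math. and Math. Physics, 5 (1965).

[10] H. Gfrerer, *On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs*, Set-Valued Var. Anal., 21 (2013), 151–176.

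[11] A. D. Ioffe, *Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality*, SIAM J. Control Optim., 17 (1979), 266–288.

[12] A. M. Kaganovich, *Quadratic weak minimum conditions for optimal control problems with intermediate constraints*, J. Math. Sciences, 165 (2010), 710–731.

[13] E. S. Levitin, A. A. Milyutin and N. P. Osmolovskii, *Conditions of high order for a local minimum in problems with constraints*, Russian Math. Surveys, 33:6 (1978), 97–168.

[14] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), 922–925.

[15] A. A. Milyutin and N. P. Osmolovskii, "Calculus of Variations and Optimal Control," American Math. Society, Providence, 1998.

[16] N. P. Osmolovskii, *Second-order sufficient optimality conditions for control problems with linearly independent gradients of control constraints*, ESAIM Control Optim. Calc. Var., 18 (2012), 452–482.
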